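# The Number of Assignments Needed to Solve a Combined Logit and Network Equilibrium Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many traffic assignments are needed to solve a combined demand and route choice model when the network is seen only through the travel times that exact assignments return. Demand is multinomial logit with cost parameter $\beta$. Link costs are separable polynomials of degree at most $p$ with nonnegative coefficients, and no feasible trip table causes a delay greater than $T$. Let $\kappa=\beta pT\ge 1$.

We give a method that solves every such model with $\kappa^{3/4}$ assignments, up to logarithmic factors, and needs no contraction condition. We also prove that every method, even a randomized one, needs at least a constant times $(\kappa/\log\kappa)^{3/5}$ assignments in the worst case. The exponent therefore lies strictly between the value $1/2$ of accelerated gradient methods and the value $1$ of mirror descent. Its exact value remains open. Finally, the customary averaging of trip tables can need exponentially many assignments in $\kappa$.

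## Introduction

A travel forecast is consistent when the demand it predicts produces the travel times from which it was predicted. Fisk and Nguyen [1] write this requirement as

$$d^*=H(u(d^*)), \tag{1}$$

where $H$ is the demand model and $u(d)$ is the vector of origin/destination (O/D) times obtained by assigning the trip table $d$. They observe that the assignments take most of the computing time, and that derivatives of $u$ and matrix inverses are unaffordable. Their iterative methods are guaranteed to converge when the iteration is a contraction. This leaves open how many assignments a heavily congested model requires.

With separable link costs and logit demand, (1) is equivalent to a convex program. Florian, Nguyen and Ferland [2] and Evans [3] solve programs of this kind by working with the link flows. Planners commonly keep the assignment as a separate program and average its successive inputs or outputs; Boyce, O'Neill and Scherr [4] compare such feedback rules. Cantarella [5] gives a general fixed-point theory. Bar-Gera and Boyce [6] analyze constant averaging weights near the equilibrium, as do Bagchi and Boyles [7] for logit route choice.

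A global bound follows from the theory of relative smoothness of Bauschke, Bolte and Teboulle [8] and Lu, Freund and Nesterov [9]. The assignment potential is $\kappa$-smooth relative to entropy (Lemma 1 below). Mirror descent, which here means averaging travel times, therefore needs about $\kappa$ assignments.

That property alone cannot give more. Following Dragomir et al. [10], Aguirre and Ostrovskii [11] proved that on this class of functions, in dimension of order $k^2$, every deterministic method has worst-case error at least $\kappa/(4(k+1))$ after $k$ gradient evaluations. On the other hand, a Euclidean problem with condition number $\kappa$ can be solved with about $\sqrt\kappa$ evaluations.

We show that neither rate describes the network problem. For logit demand, separable polynomial link costs and bounded delays:

i) about $\kappa^{3/4}$ assignments suffice, whatever the number of links and routes (Theorem 1);

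ii) about $\kappa^{3/5}$ assignments are necessary for any method that observes only O/D times, even with affine costs (Theorem 2);

iii) successive approximations, successive averages of trip tables, and constant-weight averages of trip tables can all need $e^{\kappa/128}$ assignments (Theorem 3).

## The Network Equilibrium Model

Each link $\ell$ of a directed network has a travel time $c_\ell(f_\ell)=c_\ell(0)+e_\ell(f_\ell)$. This is a polynomial in the link's own flow, with nonnegative coefficients and degree at most $p$, where $p\ge1$. Thus $c_\ell$ is convex and nondecreasing, and

$$f\,c_\ell'(f)\le p\,e_\ell(f). \tag{2}$$

There are $N$ O/D pairs with variable demand, indexed by $n$, and any number of further pairs with fixed demand. The variable pairs are partitioned into choice sets $g$ with totals $D_g>0$, normalized so that $\sum_g D_g=1$. Let $\mathcal D$ be the set of nonnegative trip tables with these totals. The demand function is

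$$H_n(u)=D_g\,\frac{a_ne^{-\beta u_n}}{\sum_{n'\in g}a_{n'}e^{-\beta u_{n'}}},\qquad n\in g,$$

with $a_n>0$. This covers the production-constrained gravity model. It also covers the choice of a mode with fixed cost, or of not traveling, by a pair joined by a link of constant time.

An *assignment* maps $d\in\mathcal D$ to the user-optimal O/D times $u(d)$ of the variable pairs. Let $u^0$ be their times on the empty network. We assume that

$$u_n(d)-u_n^0\le T\quad\text{for all } n \text{ and all } d\in\mathcal D. \tag{3}$$

If $T$ is only known to bound the delays at equilibrium, (3) can be enforced by joining each pair with an extra link of constant time $u_n^0+T$. The equilibrium is unchanged, because none of these links is a shortcut there.

Put $\kappa=\beta pT$, increasing $T$ if necessary so that $\kappa\ge1$. We choose the unit of time so that $\beta=1$.

A *feedback method* knows $H$, $p$, $T$ and $u^0$. It submits tables $d\in\mathcal D$ one at a time, receives $u(d)$, and finally outputs a table in $\mathcal D$. It may do any other computation, but it has no other access to the network.

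Let $\Phi(d)$ be the minimum of $\sum_\ell\int_0^{f_\ell}c_\ell$ over flows that carry $d$ and the fixed demands. The minimizers are the user-optimal flows [12]. It is standard that their link times are unique, and that $\Phi$ is convex with continuous gradient $u$. The solution $d^*$ of (1) is the unique minimizer on $\mathcal D$ of

$$P(d)=\Phi(d)+\sum_n d_n\log(d_n/a_n).$$

Write

$$B(d,d')=\Phi(d)-\Phi(d')-u(d')\cdot(d-d'),\qquad \mathrm{KL}(d,d')=\sum_n d_n\log(d_n/d'_n).$$

By Pinsker's inequality,

$$P(d)-P(d^*)=B(d,d^*)+\mathrm{KL}(d,d^*)\ge\tfrac12\|d-d^*\|_1^2. \tag{4}$$

## Properties of the assignment

In this section and the next, all times of pair $n$ are measured in excess of $u_n^0$. Accordingly we subtract $u^0\cdot d$ from $\Phi$ and multiply $a_n$ by $e^{-u_n^0}$, which leaves $P$ unchanged. Then $0\le u_n\le T$.

Let $t_r(d)$ be the excess time of route $r$ when $d$ is assigned. It is at least $\sum_{\ell\in r}e_\ell(f_\ell)$. In a sum over routes, $n$ denotes the pair served by $r$.

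**Lemma 1.** The function $\kappa\sum_n d_n\log d_n-\Phi(d)$ is convex on the relative interior of $\mathcal D$.

*Proof.* Let $x$ be user-optimal route flows for $d$, and let $s$ be a direction parallel to $\mathcal D$. Multiply the flows of each variable pair by $1+\tau s_n/d_n$. The resulting value of $\sum_\ell\int c_\ell$ is at least $\Phi(d+\tau s)$, with equality at $\tau=0$. By Cauchy–Schwarz, (2) and (3), its second derivative at $\tau=0$ is

$$\sum_\ell c_\ell'\Big(\sum_{r\ni\ell}x_r\frac{s_n}{d_n}\Big)^2\le\sum_r x_r\frac{s_n^2}{d_n^2}\sum_{\ell\in r}f_\ell c'_\ell\le\kappa\sum_n\frac{s_n^2}{d_n}.$$

The function in the statement is therefore continuous and has nonnegative lower symmetric second derivative along every line. Hence it is convex. ∎

The next lemma contains what distinguishes a network from a general function satisfying Lemma 1. A pair with little demand can have a very sensitive O/D time. That time is nevertheless bounded above by the times of the routes the pair would use under a larger demand, and those routes are much less sensitive.

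Put $w_r(d)=\min\{t_r(d),T\}$. Then $w_r(d)\ge u_n(d)$, with equality if $r$ is used at $d$.

**Lemma 2.** Let $y\in\mathcal D$, and let $x_r$ be user-optimal route flows of the variable pairs for $y$. For all $d,d'\in\mathcal D$,

$$\sum_r x_r\,[w_r(d)-u_n(d)]\le B(y,d), \tag{5}$$

$$\sum_r x_r\,[w_r(d)-w_r(d')]^2\le6\kappa B(d,d'). \tag{6}$$

*Proof.* Let $f,f',f^y$ be user-optimal link flows for $d,d',y$, and put

$$I_\ell=\int_{f'_\ell}^{f_\ell}[c_\ell(v)-c_\ell(f'_\ell)]\,dv\ge0 .$$

Then $B(d,d')$ equals $\sum_\ell I_\ell$ plus the sum, over the routes of all pairs, of the route's flow at $d$ times $t_r(d')-u_n(d')$. All these terms are nonnegative. Applied to $B(y,d)$, this identity gives (5).

For (6), let $z_\ell=|c_\ell(f_\ell)-c_\ell(f'_\ell)|$ and $F_\ell=\max\{f_\ell,f'_\ell,f^y_\ell\}$. The slope of $c_\ell$ is at most $c'_\ell(F_\ell)$ between $f_\ell$ and $f'_\ell$, so $z_\ell^2\le2c_\ell'(F_\ell)I_\ell$. By (2),

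$$f^y_\ell z_\ell^2\le2p\,e_\ell(F_\ell)\,I_\ell .$$

Take a route with $x_r>0$ and $w_r(d)\ne w_r(d')$, and put $Z=\sum_{\ell\in r}z_\ell$. We have $t_r(y)\le T$, and one of $t_r(d),t_r(d')$ is below $T$. Hence $\sum_{\ell\in r}e_\ell(F_\ell)\le2T+Z$. Omitting links with $z_\ell=0$, Cauchy–Schwarz gives

$$\sum_{\ell\in r}\frac{z_\ell^2}{e_\ell(F_\ell)}\ge\frac{Z^2}{2T+Z}\ge\frac{[w_r(d)-w_r(d')]^2}{3T},$$

since $|w_r(d)-w_r(d')|\le\min\{Z,T\}$. Multiplying by $x_r$ and summing proves (6). ∎

If $d_n\le e\,d'_n$ for all $n$, it follows that

$$\sum_n d_n[u_n(d')-u_n(d)]^2\le23\kappa B(d,d'). \tag{7}$$

Indeed, an increase of $u_n$ is at most the increase of $w_r$ on each route used at $d$. A decrease is at most the decrease of $w_r$ on each route used at $d'$. Apply (6) with $y=d$ and with $y=d'$, and note that $6(1+e)<23$.

## Solution method

Let $0<\varepsilon<1$, and let $\Lambda$ bound the differences of the free-flow utilities $\log a_n$ within each choice set. Put

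$$Q=\max\{2,\ N,\ \kappa,\ \Lambda,\ 1/\varepsilon,\ 1/\min_g D_g\},$$

$$\eta=Q^{-C},\qquad L=\lceil\log(1/\eta)\rceil,\qquad \lambda=8L\sqrt\kappa,$$

where $C$ is a sufficiently large absolute constant. The method is as follows.

i) Let $d^0$ be uniform within each choice set.

ii) In round $k=1,2,\dots$, apply an accelerated gradient method to

$$\min\ P(d)+\lambda\,\mathrm{KL}(d,d^{k-1})\quad\text{subject to}\quad d\in\mathcal D,\ \ d_n\ge\eta,\ \ e^{-1}\le d_n/d_n^{k-1}\le e. \tag{8}$$

Stop at a point $d^k$ that solves (8) exactly after some term $\rho^k\cdot d$ with $\|\rho^k\|_\infty\le\eta$ is added to the objective.

iii) Output $d^k$ for $k=\lceil24\lambda L\rceil$.

Each gradient costs one assignment. The remaining work consists of projections within choice sets, so no derivative of $u$ and no matrix inverse is needed.

The entropic proximal step is classical [13], and confining steps to a logarithmic box is a device from matrix scaling [14]. Weighting the variation of costs by the optimal solution has a precedent in online learning [15]. The difficulty here is that the box may hold back a small entry that ought to be large. Lemma 2 bounds the resulting loss.

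**Theorem 1.** For every model with logit demand, separable polynomial costs as above and the delay bound (3), the method uses $O(\kappa^{3/4}\log^3Q)$ assignments. Its output satisfies $P(d)-P(d^*)\le\varepsilon^2/2$, and hence $\|d-d^*\|_1\le\varepsilon$.

*Proof.* We write $\nu$ for any error bounded by $\eta(QL)^{O(1)}$, with absolute constants. Taking $C$ large makes each such error at most $\varepsilon^2/2$. For the analysis, let the rounds continue indefinitely.

*Cost of a round.* Use the norm $\|s\|^2=\sum_n s_n^2/d_n^{k-1}$ on directions parallel to $\mathcal D$. By Lemma 1, on the larger box $1/3<d_n/d_n^{k-1}<3$ the objective of (8) is $(1+\lambda)/3$-strongly convex, and its gradient has Lipschitz constant $S=3(1+\lambda+\kappa)$.

Nesterov's method [16] evaluates gradients only at feasible points. After $j$ evaluations its error is $O(SR^2/j^2)$, where $R$ is the initial distance to the minimizer. With restarts, it halves the error every $O(\kappa^{1/4})$ evaluations. The initial error is $(QL)^{O(1)}$, so $O(\kappa^{1/4}L)$ assignments give a point $\hat d$ with error at most $\eta^3/(8S)$.

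Let $d^k$ be the projected gradient step of size $1/S$ from $\hat d$. Then $\|d^k-\hat d\|^2\le\eta^3/(4S^2)$. The optimality condition of the projection shows that $d^k$ solves (8) after a linear perturbation of dual norm at most $2S\|d^k-\hat d\|\le\eta^{3/2}$. Since $d_n^{k-1}\ge\eta$, its components can be taken to be at most $\eta$ in absolute value.

There are $O(\sqrt\kappa L^2)$ rounds, which gives the stated count. It remains to prove the accuracy.

*Progress in a round.* Put $s_n^k=\log(d_n^k/d_n^{k-1})$. Let $\mu_g^k$ be the multiplier of choice set $g$, and put

$$G_n^k=u_n(d^k)+\log(d_n^k/a_n)+\rho_n^k-\mu_g^k .$$

The Kuhn–Tucker conditions are

$$G_n^k+\lambda s_n^k=\zeta_n^k+\chi_n^k-\xi_n^k. \tag{9}$$

The three multipliers on the right are nonnegative, and at most one is positive. They can be positive only when $s_n^k=-1$, $d_n^k=\eta$ and $s_n^k=1$, respectively.

We may choose $\mu_g^k$ so that the left side of (9) is neither positive throughout $g$ nor negative throughout $g$. These three multipliers are then $(QL)^{O(1)}$. Hence $\chi^k\cdot d^k$ and $\chi^k\cdot d^{k-1}$ are at most $\nu$.

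Define

$$A_k=P(d^{k-1})-P(d^k)+2\eta,\qquad J_k=s^k\cdot(d^k-d^{k-1})\ge0 .$$

Expanding $P$ about $d^k$ gives $A_k\ge B(d^{k-1},d^k)+G^k\cdot(d^{k-1}-d^k)$. By (9),

$$A_k\ge B(d^{k-1},d^k)+\lambda J_k+\tfrac12(\zeta^k+\xi^k)\cdot d^k\ge0. \tag{10}$$

*Movement of the multipliers.* In each choice set, $\sum d_n^ks_n^k\ge0\ge\sum d_n^{k-1}s_n^k$. The difference of these two sums is the contribution of that set to $J_k$. Thus (9) and (10) give

$$\sum_g\Big|\sum_{n\in g}d_n^kG_n^k\Big|\le2A_k+\nu,\qquad \sum_g\Big|\sum_{n\in g}d_n^{k-1}G_n^k\Big|\le6A_k+\nu .$$

For $i\ge2$, write $\mu_g^i-\mu_g^{i-1}=m_g^i+b_g^i$, where

$$m_g^i=D_g^{-1}\sum_{n\in g}d_n^{i-1}[u_n(d^i)-u_n(d^{i-1})].$$

Averaging $G_n^i-G_n^{i-1}$ with weights $d_n^{i-1}$ bounds $b^i$. Jensen's inequality, (7) and (10) bound $m^i$. We obtain

$$\sum_gD_g|b_g^i|\le7(A_i+A_{i-1})+\nu,\qquad \sum_gD_g(m_g^i)^2\le23\kappa A_i. \tag{11}$$

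*Comparison with the optimum.* Let $y$ minimize $P$ over the tables with all entries at least $\eta$, and let $x_r$ be its user-optimal route flows. Put $\Delta_k=P(d^k)-P(y)\ge0$ and $R_k=\mathrm{KL}(y,d^k)$. We have $s^k\cdot y=R_{k-1}-R_k$ and $s^k\cdot d^k\ge0$. So (9) gives

$$\Delta_k+R_k+B(y,d^k)=\nabla P(d^k)\cdot(d^k-y)\le\lambda(R_{k-1}-R_k)+\zeta^k\cdot d^k+\xi^k\cdot y+2\eta .$$

Using (5) and (10),

$$\Delta_k+R_k\le\lambda(R_{k-1}-R_k)+2A_k+E_k+2\eta, \tag{12}$$

where

$$E_k=\sum_rx_r\,[\xi_n^k-w_r(d^k)+u_n(d^k)]_+$$

is the loss caused by the upper faces of the box.

*Bounding the loss.* Put $\gamma_r^k=G_n^k+w_r(d^k)-u_n(d^k)\ge G_n^k$. If the bracket in $E_k$ is positive, then $\xi_n^k>0$, and by (9) the bracket equals $-\lambda-\gamma_r^k$.

An entry stays between $\eta$ and $1$, so it cannot keep growing quickly. There is a round $j$ with $k<j\le k+2L$ and $s_n^j\le1/2$. In that round $\xi_n^j=0$, so $\gamma_r^j\ge-\lambda/2$. The bracket is therefore at most $\gamma_r^j-\gamma_r^k-\lambda/2$.

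Put $v_r^i=w_r(d^i)-w_r(d^{i-1})$. Then

$$\gamma_r^j-\gamma_r^k=\sum_{i=k+1}^j(v_r^i-m_g^i-b_g^i)+\log(d_n^j/d_n^k)+\rho_n^j-\rho_n^k .$$

The terms after the sum total at most $2L\le\lambda/4$. We apply $(z-\lambda/4)_+\le z^2/\lambda$ to $z=\sum_i(|v_r^i|+|m_g^i|)$, and then Cauchy–Schwarz to these at most $4L$ summands. The bracket is at most

$$\sum_{i=k+1}^{k+2L}\Big(|b_g^i|+\frac{(v_r^i)^2+(m_g^i)^2}{2\sqrt\kappa}\Big).$$

Multiply by $x_r$ and sum. By (6), (10) and (11),

$$2A_k+E_k\le30\sqrt\kappa\sum_{i=k}^{k+2L}A_i+\nu\le30\sqrt\kappa\,(\Delta_{k-1}-\Delta_{k+2L})+\nu. \tag{13}$$

*Convergence.* Define

$$Y_k=\lambda R_k+30\sqrt\kappa\sum_{i=k}^{k+2L}\Delta_i .$$

By (12) and (13), $Y_{k-1}-Y_k\ge\Delta_k+R_k-\nu$. Since $A_i\ge0$, each $\Delta_i$ in the sum is at most $\Delta_k+\nu$. Hence $Y_k\le12\lambda(\Delta_k+R_k)+\nu$, and

$$\Big(1+\frac1{12\lambda}\Big)Y_k\le Y_{k-1}+\nu .$$

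Convexity gives $P(d^0)-P(d^*)\le T+\Lambda$, and $R_0\le\log N$. Thus $Y_0\le(QL)^{O(1)}$, and after $\lceil24\lambda L\rceil$ rounds we have $\Delta_k\le Y_k\le\nu$.

Finally, the table $(1-\eta Q^2)d^*+\eta Q^2d^0$ has all entries at least $\eta$. By convexity $P(y)-P(d^*)\le\nu$. Inequality (4) completes the proof. ∎

## A lower bound for all feedback methods

One might expect a more careful acceleration to reach $\sqrt\kappa$. We now show that it cannot.

**Theorem 2.** There is a constant $c>0$ with the following property. For all sufficiently large $\kappa$, there is a random model with affine separable link costs, one choice set, $N\le\kappa^{10}$, equal $a_n$, $u^0=0$ and $\beta T\le\kappa$. On this model, every feedback method that uses at most $c(\kappa/\log\kappa)^{3/5}$ assignments has $\|d-d^*\|_1>1/5$ with probability at least $1/2$.

The proof uses staggered thresholds to release information one piece at a time, as in [17] and [11]. It handles randomized methods by the usual simulation argument; see [18]. The additional idea is to surround each useful pair with many others that report the same time.

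*Proof.* Symbols introduced here are local to the proof. Let $K$ be a large even integer, and put

$$M=K^5,\quad N=K^{92},\quad G=8M\log N,\quad h=KG,\quad S=100MG,$$

$$\theta=\frac hS=\frac1{100K^4},\quad b=\frac1{2MK},\quad \rho=3K\theta b,\quad Y=4\rho,\quad \delta=8\theta Y,\quad \omega=K^{-35}.$$

*Roles of the pairs.* There are $M$ stages. Stage $m$ has $K$ pairs called *keys* and $K$ *blocks* $B=(m,q)$. A block consists of one pair called its *needle*, and $K$ *layers* of $K^{43}$ *decoy* pairs each. For $m<M$, put $B^+=(m+1,q)$. All other pairs are neutral. Roles are given to the $N$ pairs by a uniformly random permutation.

For a table $d$, let $X_B$ be the total demand of block $B$. Introduce variables $x_n\in[0,d_n]$ for the pairs in blocks. Let $x_B$ be their total over $B$, and $x_{Bj}$ their total over layer $j$ of $B$. Introduce also $y_B\in[0,Y]$, $w_B\in[0,b]$ and $z_m\in[0,b]$.

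Let $\psi_a$ be the convex function with $\psi_a(0)=0$ and

$$\psi_a'(v)=S\min\{v_+/a,\,1\}.$$

We call this derivative the *price* of the term. Let $V(d)$ be the minimum, over these variables, of the sum of the following terms:

- (a) $2h(X_B-x_B)+hy_B$ for each block, and also $-GX_B$ for each block of stage 1;
- (b) $\psi_\omega(x_n-\omega)$ for each decoy $n$;
- (c) $\psi_Y(x_{Bj}-y_B-j\delta)$ for each layer $j$ of each block $B$;
- (d) $\psi_b(x_B-y_B-z_m)$ for each block $B$ of each stage $m$;
- (e) $\psi_b(z_m-d_n-j\rho)$, where $n$ is the $j$th key of stage $m$;
- (f) $\psi_b(d_n-w_B-\omega)$, where $n$ is the needle of a block $B$ before stage $M$;
- (g) $\psi_b(w_B-X_{B^+})$ for each block $B$ before stage $M$.

Terms (f) and (g) pass the reward of stage 1 along the stages, but only through the needles. Terms (c) make decoys useless, while exposing them only one layer at a time. A heavy load could expose all layers together, and (d) prevents this by charging the whole block alike. The keys remove that charge at equilibrium, but they too are found only one at a time.

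*The network.* We use two elements, each with a slope $\sigma=S/a$ and a threshold $F$.

A *rising element* is a link of time $\sigma f$ in parallel with a link of constant time $\sigma F+S$. A fixed pair with demand $F$ chooses between the element and a private link of time $\sigma F$. Other traffic of volume $f$ then takes time $\sigma F+\psi'_a(f-F)$.

A *falling element*, with $F\le a$, is a link of time $\sigma f$ in parallel with a link of constant time $\sigma F$. Its time is $\sigma F-\psi'_a(F-f)$.

Represent (b), (c), (d), (f) by rising elements with thresholds $\omega$, $Y+j\delta$, $Y+b$, $b+\omega$. Represent (e), (g) by falling elements with thresholds $b-j\rho$, $b$. Each base time $\sigma F$ is positive and at most $2S$.

Every pair has its own origin and destination. Consecutive elements on the following routes are joined by links of zero time.

- A decoy's main route passes its elements (b), (c), (d), and then the element (g) leading into its block.
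- A needle's main route passes (d), that same element (g), and then (f). Elements absent in the first or last stage are omitted.
- The main route of a block pair carries $x_n$. A second route skips (b), (c), (d) and carries $d_n-x_n$.
- A key passes its element (e). A neutral pair has a direct link.
- For each block, a fixed pair with demand $Y$ sends $Y-y_B$ through (d) and then through the $K$ elements (c) in order.
- For each stage, a fixed pair with demand $b$ sends $b-z_m$ through the $K$ elements (d) and then through the $K$ elements (e), in order.
- For each block before stage $M$, a fixed pair with demand $b$ sends $b-w_B$ through (f) and then (g).

The last three kinds of pair send their remaining flow on a private link. Its time is the base time of the listed route, plus $h$ in the case of $y_B$.

No link leads back to an earlier block of the same stage or to an earlier stage. A path that leaves an element (d) for the layers can rejoin the other routes only through that same element. Consequently, the only additional simple routes are those on which a decoy passes several elements (c). They are strictly longer and are never used.

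Give each route of a variable pair a private access link of constant time. Choose these times so that the base time of the route is $7S$, plus $2h$ on second routes, minus $G$ for blocks of stage 1. Each access time can itself be produced by a rising element with threshold $1$ and suitable slope, and this makes $u^0=0$.

The Beckmann objective, minimized over the flows inside elements, is now the sum of (a)–(g) plus a constant on $\mathcal D$. Thus $\Phi=V+\text{constant}$, and the prices determine the O/D times. These times never exceed $9S$. Take the largest even $K$ with $9S\le\kappa$. Then $N\le\kappa^{10}$, and $MK/4\ge c(\kappa/\log\kappa)^{3/5}$ for an absolute $c>0$.

*The equilibrium uses every stage.* Put demand $b$ on every needle and key. Taking $x_n=d_n$, $y_B=0$ and $w_B=z_m=b$ shows that $V\le-GKb$ at this table. The entropy term of $P$ varies by at most $\log N=GKb/4$. Hence

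$$V(d^*)\le-\tfrac34GKb. \tag{14}$$

For a lower bound, use $\psi_a(v)\ge Gv-G^2a/(2S)$ in (c), (f) and (g). Since $h=KG$, the variable $y_B$ cancels. For a block before stage $M$, these terms together with $2h(X_B-x_B)+hy_B$ are at least

$$G(X_B-X_{B^+})-G\big(2K^2\delta+\omega+Gb/S\big)\ge G(X_B-X_{B^+})-\frac{Gb}{4M}.$$

Sum over the stages before $m$, add the reward of stage 1, and drop the other terms, which are nonnegative. This gives

$$V(d)\ge-G\sum_qX_{(m,q)}-\tfrac14GKb .$$

By (14), the blocks of every stage carry at least $Kb/2=1/(4M)$ at $d^*$. The stages after $M/2$ therefore carry at least $1/8$.

*What an assignment reveals.* We may assume the method makes exactly $MK/4$ assignments. Number them $(m,i)$ in lexicographic order, with $m\le M/2$ and $i\le K/2$.

Before assignment $(m,i)$, disclose all roles in earlier stages and the membership of each block of stage $m$. Disclose also the layers and keys of stage $m$ with index below $i$. Once the table $d$ has been submitted, disclose those with index $i$.

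Answer using a *truncated problem*. Omit all later stages, and omit the terms (f), (g) of stage $m$ and its terms (c), (e) with $j>i$. Give the needles of stage $m$ a term (b), like the decoys. This problem depends only on disclosed information. Choose a minimizer by a fixed rule, and return the O/D times given by its prices.

In this simulated run, the undisclosed roles remain uniformly distributed given the disclosed information and the method's random choices. The following statements hold at a given assignment except with probability $O(K^{-7})$.

1. Later stages, together with keys $j\ge i$ of stage $m$, have total demand at most $\omega$. There are at most $2K^{50}$ such pairs among at least $N/2$ candidates, so Markov's inequality applies.
2. Each needle of stage $m$ has demand at most $\omega$. It is uniform among at least $K^{43}$ candidates.
3. In each block of stage $m$, the sums of $\min\{d_n,\omega\}$ over the layers $j\ge i$ differ from one another by at most $\theta Y$.
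4. For the chosen minimizer, $x_{Bj}\le x_B/(K-i)+\theta Y$ for every layer $j>i$ of stage $m$.

For statements 3 and 4, a layer is a sample without replacement. The sampled values are at most $2\omega$ and have total at most $1$; for $x_n$ this follows from (15) below. The variance of a layer sum is thus at most $2\omega$. Since $\theta Y$ is of order $K^{-13}$, Chebyshev's inequality and a union bound over $K^2$ layers give the claim. For statement 4 we condition also on the disclosure made after $d$ was submitted.

Assume statements 1–4. We show that every omitted price is zero at the chosen minimizer.

A main route is used only if its prices (b), (c), (d) total at most $2h$. Hence each price (d) is at most $2h$, and in stage $m$

$$x_n\le(1+2\theta)\min\{d_n,\omega\},\qquad x_B\le y_B+z_m+2\theta b. \tag{15}$$

If $z_m>0$, optimality requires the prices (e) to total no more than the prices (d), hence at most $2hK$. Applied to key $i$, this gives

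$$z_m\le\omega+i\rho+2K\theta b\le(i+1)\rho .$$

The bound also holds when $z_m=0$. So the terms (e) with $j>i$ have zero price. By (15), moreover, $x_B\le Y+K\rho$.

Now take a layer $j>i$ of a block of stage $m$. If $y_B=Y$, statement 4 gives

$$x_{Bj}\le\frac2K(Y+K\rho)+\theta Y\le Y,$$

so its price is zero.

If $y_B<Y$, the retained prices (c) and (d) of the block total at most $h$. This has two consequences. First, $x_{Bi}\le y_B+i\delta+\theta Y$. Second, each pair of layer $i$ has $x_n\ge\min\{d_n,\omega\}$, because its main route is strictly cheaper up to that volume. By (15) and statement 3,

$$x_{Bj}\le(1+2\theta)(y_B+i\delta+2\theta Y)\le y_B+i\delta+8\theta Y\le y_B+j\delta .$$

Its price is again zero.

By statement 2, the terms (b) added for the needles have zero price. Extend the minimizer by $w_B=0$ from stage $m$ onward. In each later stage $m'$, put $x_n=d_n$, $y_B=0$ and $z_{m'}=\omega$. By statements 1 and 2, all remaining omitted prices vanish. The extended point satisfies the optimality conditions of the full problem with the same prices. The simulated answer is therefore $u(d)$.

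A union bound shows that the simulated and real runs agree with probability $1-O(1/K)$. As in statement 1, the simulated output puts at most $\omega$ on the stages after $M/2$, except with probability $O(K^{-7})$. Its distance from $d^*$ is then at least $2(1/8-\omega)>1/5$. ∎

For these models and fixed $\varepsilon$, $\log Q=O(\log\kappa)$. The logarithmic factor in Theorem 1 thus does not affect the comparison of exponents.

## Application to the averaging of trip tables

The usual feedback rule is

$$d^0=H(u^0),\qquad d^{k+1}=(1-\alpha_k)d^k+\alpha_kH(u(d^k)). \tag{16}$$

We consider nonincreasing weights in $(0,1]$ with $1/\alpha_{k+1}\le1+1/\alpha_k$. These include the successive approximations of [1], every constant weight, and the successive averages $\alpha_k=1/(k+2)$.

Fisk [19] observed that greater demand can lower equilibrium travel costs. The following network repeats such an effect along a corridor: loading one pair makes the next one briefly attractive.

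**Theorem 3.** For every sufficiently large $m$, there is a model with affine separable costs, $O(m)$ links, one choice set and $\kappa=128\log m$, on which (16) satisfies $\|d^k-d^*\|_1\ge1$ for all $k<m$ and every such sequence of weights.

*Proof.* Put $C=4\log m$ and $s=40mC$. A corridor consists of links $B_1,A_1,B_2,A_2,\dots,B_m,A_m$ in that order. The time of $B_n$ is $3sf$, and that of $A_n$ is $sf$. The variable pairs $0,\dots,m+1$ have a common origin.

- Pair $0$ has a link of constant time $2C$.
- Pair $n$, for $1\le n\le m$, either uses $B_n,A_n$, reached by ramps of zero time, or a direct link of time $16C$. A route that enters the corridor earlier is longer as soon as it is used, so it carries no flow.
- Pairs $1$ and $m+1$ first cross a link of time $8Cf$, which also carries one unit of fixed traffic. Pair $m+1$ ends there.
- For $2\le n\le m$, a fixed pair with demand $C/s$ chooses between $A_{n-1},B_n$ and a private link of time $4C$.

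Put $\sigma=1/(5m)$, $a_1=\sigma e^{4C}$ and $a_{m+1}=(1-\sigma)e^{4C}$. All other $a_n$ equal $1$. No O/D time exceeds $32C$, which gives the stated $\kappa$.

Write $t$ for the link times. Two facts hold for $2\le n\le m$ and $v\ge0$.

i) *If $d_n\ge d_{n-1}-v$, then $u_n\ge3C-sv$.* This is clear if pair $n$ uses its direct link. Otherwise $t(B_n)\ge3t(A_{n-1})-3sv$. The fixed pair ensures $t(A_{n-1})+t(B_n)\ge4C$, and the claim follows.

ii) *If $d_{n-1}>1/(10m)$ and $d_n\le v$, then $u_n\le C+4sv$.* Pair $n-1$ must use its direct link, so $t(B_{n-1})+t(A_{n-1})\ge16C$. If $B_{n-1}$ carries fixed traffic, then $t(B_{n-1})\le4C$. If not, $t(B_{n-1})\le3t(A_{n-1})$. In both cases $t(A_{n-1})\ge4C$, so $B_n$ carries no fixed traffic. Hence $t(B_n)\le3sv$ and $t(A_n)\le C+sv$.

At equilibrium, each pair $2\le n\le m$ has either $d_n^*\le1/(10m)$ or $u_n=16C$. In the second case $d_n^*\le e^{-14C}$. Pairs $1$ and $m+1$ together carry at most $e^{-2C}$. Thus $d_0^*\ge0.8$, and it suffices to show that $d_0^k\le0.3$ for $k<m$.

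Let $\mathbf e_n$ denote a unit vector. The initial table is within $m^{-2}$, in each entry, of $\hat d^0=\sigma\mathbf e_1+(1-\sigma)\mathbf e_{m+1}$. If $\alpha_0<1/(4m)$, then $d_0^k\le m^{-2}+1/4$ for $k<m$, as required.

Otherwise $\alpha_k\ge\sigma$ for $k<m$. Define

$$\hat d^{k+1}=(1-\alpha_k)\hat d^k+\alpha_k\mathbf e_{k+2}.$$

The condition on the weights gives $\hat d_1^k\le\dots\le\hat d_{k+1}^k$. Also $\hat d_{k+1}^k\ge\sigma$, and the entries $k+2,\dots,m$ are zero.

Suppose $\|d^k-\hat d^k\|_\infty\le m^{-2}$ and $k\le m-2$. For large $m$, fact ii) gives $u_{k+2}\le C+1$. Fact i) gives $u_n\ge3C-1$ for all other $n$ between $2$ and $m$. So $H(u(d^k))$ puts all but $(m+1)e^{1-C}\le m^{-2}$ of the demand on pair $k+2$.

By induction, $\|d^k-\hat d^k\|_\infty\le m^{-2}$ for all $k<m$. Since $\hat d_0^k=0$, the proof is complete. ∎

On the same network, Theorem 1 reaches any fixed accuracy with a number of assignments that is polylogarithmic in $m$.

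## Discussion

For the class considered here, the black-box approach of [1] needs no contraction condition. Up to logarithms, the worst-case number of assignments is governed by the single number $\beta pT$, and it grows more slowly than that number. The improvement over [8, 9] comes from Lemma 2, which uses the routes behind the O/D times. Theorem 2 shows that route choice nevertheless prevents full square-root acceleration.

We have not determined the exact exponent, which lies between $3/5$ and $3/4$. Theorem 1 assumes exact assignments, separable costs and logit demand with disjoint choice sets. It does not cover doubly constrained gravity models or the asymmetric car/transit model of [1]. Theorem 2 concerns methods that see only O/D times, so it does not apply to algorithms such as [2, 3], which use link data. The constants have not been optimized, and we make no claim about performance on any particular city network.

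## References

1. Fisk, C., and Nguyen, S. (1980, revised 1981). A unified approach for the solution of network equilibrium problems. Publication #169, Centre de recherche sur les transports, Université de Montréal.
2. Florian, M., Nguyen, S., and Ferland, J. (1975). On the combined distribution-assignment of traffic. *Transportation Science* 9, 43–53.
3. Evans, S.P. (1976). Derivation and analysis of some models for combining trip distribution and assignment. *Transportation Research* 10, 37–57.
4. Boyce, D., O'Neill, C., and Scherr, W. (2008). Solving the sequential travel forecasting procedure with feedback. *Transportation Research Record* 2077, 129–135.
5. Cantarella, G.E. (1997). A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science* 31, 107–128.
6. Bar-Gera, H., and Boyce, D. (2006). Solving a non-convex combined travel forecasting model by the method of successive averages with constant step sizes. *Transportation Research B* 40, 351–367.
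7. Bagchi, D., and Boyles, S.D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.
8. Bauschke, H.H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research* 42, 330–348.
9. Lu, H., Freund, R.M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization* 28, 333–354.
10. Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming* 194, 41–83.
11. Aguirre, J.M., and Ostrovskii, D.M. (2026). Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
12. Beckmann, M., McGuire, C.B., and Winsten, C.B. (1956). *Studies in the Economics of Transportation.* Yale University Press.
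13. Chen, G., and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3, 538–543.
14. Cohen, M.B., Mądry, A., Tsipras, D., and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proceedings of FOCS.*
15. Steinhardt, J., and Liang, P. (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *Proceedings of ICML.*
16. Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 127–152.
17. Nemirovski, A., and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
18. Woodworth, B., and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29.
19. Fisk, C. (1979). More paradoxes in the equilibrium assignment problem. *Transportation Research B* 13, 305–309.
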